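# OPTIMALITY OF LINEAR MIXTURE-OF-EXPERTS ROUTING VIA A PREDICTIVE AREA LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The router of a sparse Mixture-of-Experts (MoE) model decides which expert makes each prediction and which examples each expert learns from. An analysis at frozen expert weights accounts only for the first decision. We determine the optimal capacity-constrained top-1 router when both are counted, in a nonparametric model of categorical prediction with Gaussian-process logits. For every router, the excess log loss over a dense learner is comparable to its switching frequency. As the sample and the task complexity grow together, the rescaled excess converges to a weighted area of the routing boundary, and no fine-scale modification or randomization can lower the limit. For states uniform on a sphere, with no more experts than ambient dimensions, it follows that a linear router with expert biases is asymptotically optimal among all measurable routers, including the leading constant. At equal loads, its weights can be taken orthonormal. The same lower bound holds for arbitrary expert learners and for routers trained with full access to the task, provided the router has $o(n^{1-1/m})$ bits, where $n$ is the sample size and $m$ is the state dimension.

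## 1 INTRODUCTION

Sparse Mixture-of-Experts networks reduce computation by sending each state to a few of their experts (Shazeer et al., 2017; Fedus et al., 2022). The experts can be very large, while the router is usually one linear map, sometimes with a bias that regulates each expert's load (Wang et al., 2024). Is such a simple router only an economy, or can it be the best way to divide a highly nonlinear task?

Compatibility optimal transport (Anonymous, 2026) characterizes the best router for a given set of experts. It assigns states by predictive cost subject to load constraints, and shows that regret near a boundary is of second order when the neighboring experts are equally suitable there. During training, however, the costs depend on the router. An expert improves where it receives data, and a boundary withholds nearby examples from the experts on both sides. Choosing a router therefore requires optimizing over the experts that it will produce.

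We solve this joint problem asymptotically for tasks whose logits vary on a short length scale. The governing quantity is a *predictive surface tension*: the mutual information, per unit area, between labels on opposite sides of a flat boundary. The tension turns the assignment problem into an isoperimetric problem, with expert loads as prescribed volumes.

The analysis answers two questions. ***What does a boundary cost?*** An exact identity writes the excess loss as a sum over pairs of examples separated by the router. A screening estimate makes each term local. ***Can a more complicated router pay less?*** The entropy chain rule gives a linear lower bound on the local loss that is exact for half-spaces. This excludes any gain from rough or randomized boundaries. On the sphere, the multi-bubble theorems of Milman & Neeman (2022; 2025) then identify the optimum as a linear router.

**Contributions.** **(1)** A two-sided bound on excess risk by switching frequency, uniform over routers and expert counts (Section 3). **(2)** An area law with a matching lower bound over all policies, for general state manifolds and densities (Section 4). **(3)** Optimality of linear routers for spherical states, including against task-trained routers and arbitrary expert learners (Section 4). **(4)** Consequences for boundary alignment, stochastic routing, and additional active experts (Section 5).

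## 2 Related Work

**Routing boundaries and predictive risk.** Huu et al. (2026) estimate the volume near routing ties, and Rastegar (2026) uses boundary mass to compare soft and hard routing. Anonymous (2026) weights this mass by predictive cost and incorporates capacity prices. These boundary estimates take the expert functions as given. Our boundary term comes from the information that experts lose during learning.

**Statistical analyses of expert models.** Recent work studies estimation and oracle risk for specified classes of sparse gates (Ghosh et al., 2026; Nguyen et al., 2026). Spatially distributed Gaussian processes can attain optimal estimation rates with a prescribed partition (Szabó et al., 2023). We optimize over all partitions and identify the term that distinguishes them. To our knowledge, optimality of linear routing in this sense has not been established before.

**Area laws and information.** Surface terms for Gaussian determinants on fixed regular domains go back to Widom (1960). Wolf et al. (2008) bound mutual information by boundary area in thermal lattice systems. Narasimhan et al. (2005) treat minimum-description-length clustering of a finite set as submodular minimization. Our problem requires a sharp limit for categorical observations at random locations, with a lower bound that holds when the partition varies arbitrarily with the sample size.

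**Variational limits and isoperimetry.** Pairwise graph cuts converge to weighted perimeters (García Trillos & Slepčev, 2016), and finite-range submodular lattice energies converge to anisotropic perimeters (Chambolle et al., 2010). These are the closest precedents for our area law. Our lower bound combines submodularity of entropy (Fujishige, 1978) with the greedy construction of Edmonds (1970), in the spirit of nonlocal calibrations (Cabré, 2020). The classification of least-area partitions is due to Milman & Neeman (2022; 2025).

## 3 Routing with Learned Experts

**States and tasks.** Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$. The state law $\mu$ has a continuous positive density $f$ with respect to volume $dh$. Let $\kappa$ be continuous, with $\kappa(0)>0$, such that $\kappa(|h-h'|)$ is positive semidefinite on $\mathbb R^d$ and

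$$|\kappa(u)|\le C_p(1+u)^{-p}\quad\text{for every }p.$$

Gaussian and Matérn kernels are examples.

The task $F=(F^1,\dots,F^V)$ consists of $V\ge2$ independent centered Gaussian processes with covariance $\kappa(|h-h'|/\varepsilon)$. Training states $H_1,\dots,H_n$ are drawn independently from $\mu$, independently of $F$. Given the task and the states, the labels $Y_j\sim\operatorname{softmax}F(H_j)$ are independent. We fix $t>0$ and set

$$\varepsilon=\varepsilon_n=(t/n)^{1/m}.$$

Thus the task has about $\varepsilon^{-m}$ local degrees of freedom, and the sample size is proportional to this number.

**Policies and excess risk.** A policy is a measurable map $q$ from $\mathcal M$ to probability vectors on $E$ experts. Its load is $\rho(q)=\int q\,d\mu$. Routes $a_j\sim q(H_j)$ are drawn independently. A hard router is a deterministic policy. Until Theorem 4, policies may depend on $n$ and on the model, but not on the realized task or sample.

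Each expert uses the Bayesian predictive distribution given its own earlier examples. Because log loss is proper, no other rule using those examples has lower expected loss. The dense learner uses all earlier examples. The excess risk, averaged over training, is

$$\Delta_n(q)=\frac1n\sum_{j=1}^n\mathbb E\log\frac{P(Y_j\mid H_j,\text{ all earlier examples})}{P(Y_j\mid H_j,\text{ earlier examples sent to }a_j)}.\tag{1}$$

Put $J_i=\{j:a_j=i\}$. Label probabilities and entropies $\operatorname{Ent}$ are always computed with states and routes held fixed. The chain rule gives

$$n\Delta_n(q)=\mathbb EX=\mathbb E\Big[\sum_i\operatorname{Ent}(Y_{J_i})-\operatorname{Ent}(Y)\Big],\qquad X=\log\frac{P(Y)}{\prod_iP(Y_{J_i})}.\tag{2}$$

**From switching frequency to risk.** Independent routes at $h$ and $h'$ differ with probability $d_q(h,h')=1-\langle q(h),q(h')\rangle$. With $v$ a uniform unit tangent vector at $h$, define

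$$\operatorname{Sw}_q(r)=\int_{\mathcal M}\mathbb E_v\,d_q(h,\exp_h(rv))\,dh,\qquad S_\varepsilon(q)=\sup_{0\le r\le\varepsilon}\operatorname{Sw}_q(r).$$

**Theorem 1** (Switching law)**.** *There are constants $c,C,n_0>0$, independent of the policy and of $E$, such that for $n\ge n_0$,*

$$c\,S_\varepsilon(q)\le\Delta_n(q)\le C\,S_\varepsilon(q).\tag{3}$$

No regularity of the router is required (Appendix B). To choose among routers with comparable switching frequencies, we need the leading constant.

## 4 Predictive Cost of Routing Boundaries

**Information across a flat boundary.** Place a Poisson process of intensity $\lambda>0$ in the ball $B_R\subset\mathbb R^m$, and generate labels using the kernel $\kappa(|z-z'|)$. Let $I_{\lambda,R}(s)$ be the expected mutual information between the labels in $\{z_1<s\}$ and those in $\{z_1>s\}$. Define

$$\sigma_R(\lambda)=\frac1{|B_R|}\int_{-R}^RI_{\lambda,R}(s)\,ds,\qquad\sigma(\lambda)=\lim_{R\to\infty}\sigma_R(\lambda).\tag{4}$$

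For a hard router $a$ whose cells $A_i$ have finite perimeter, set

$$\mathcal A(a)=\frac12\sum_i\int_{\partial^*A_i}\sigma(tf(h))\,d\mathcal H^{m-1}(h).\tag{5}$$

Here $\partial^*$ is the reduced boundary. The factor $1/2$ counts each interface once.

**Theorem 2** (Predictive area law)**.** *The limit in Equation (4) exists locally uniformly. It is continuous and nondecreasing, and $0<\sigma(\lambda)\le C\lambda^2$. For fixed $E$:*

1. *Every hard router $a$ of finite perimeter satisfies*
$$\frac t\varepsilon\Delta_n(a)\longrightarrow\mathcal A(a).\tag{6}$$
2. *If arbitrary policies satisfy $\Delta_n(q_n)=O(\varepsilon)$ along a subsequence, a further subsequence converges in $L^1$. Every such limit is a hard router $a$ of finite perimeter, and along the converging subsequence,*
$$\liminf\frac t\varepsilon\Delta_n(q_n)\ge\mathcal A(a).\tag{7}$$

The same tension appears in both statements (Appendix C). A sequence of increasingly complicated routers therefore cannot improve, at leading order, on simply using its limiting partition.

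**Capacity constraints and least-area partitions.** Fix $E\ge2$ and a load vector $\rho$ with positive entries. Let $\mathcal A^\star$ be the infimum of $\mathcal A(a)$ subject to $\rho(a)=\rho$.

**Theorem 3** (Optimal routing under capacity)**.** *The infimum $\mathcal A^\star$ is positive and attained. All policies with $\rho(q_n)\to\rho$ satisfy*

$$\Delta_n(q_n)\ge(1-o(1))\frac\varepsilon t\mathcal A^\star.\tag{8}$$

*Every minimizer of $\mathcal A$ attains this bound asymptotically. For any sequence attaining it, the $L^1$ distance to the set of minimizers tends to zero.*

The spherical case describes isotropic Gaussian states after normalization.

**Corollary 1** (Linear routers are optimal)**.** *Let $\mu$ be uniform on $\mathbb S^{d-1}$, with $d\ge3$.*

1. *For $E\le d$ and any positive loads, every minimizer has the form*
$$a(h)=\arg\max_i\{\langle w_i,h\rangle+b_i\}\quad\text{almost everywhere.}\tag{9}$$
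2. *For equal loads and $E\le d+1$, the minimizers are exactly the routers with $b=0$ and weights at the vertices of a centered regular simplex. For $E\le d$, these are the routers with orthonormal weights. With independent standard normal variables $Z_i$,*
$$\inf_{\rho(q)=\rho}\Delta_n(q)\sim\frac\varepsilon t\,\sigma\!\left(\frac t{|\mathbb S^{d-1}|}\right)|\mathbb S^{d-2}|\,\sqrt\pi\;\mathbb E\max_{i\le E}Z_i.\tag{10}$$

The optimal partition does not depend on the kernel, the vocabulary size, or $t$. Within this range of $E$, the constant in Equation (10) grows only as $\sqrt{\log E}$.

**Training the router on the task.** Let $\mathcal Q_n$ be a finite family of policies, such as all networks of a given architecture and numerical precision. A training procedure selects $\widehat q\in\mathcal Q_n$. It may see the entire task $F$, or any amount of separate data from it. We require only that, given $F$, its choice be independent of the experts' training sample and routing randomness.

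Each expert may now use any prediction rule based on $\widehat q$, the states, the routes, and its own earlier labels. Write $\widehat\Delta_n$ for the average excess loss of this system over the same dense learner.

**Theorem 4** (Task-trained routers)**.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that, for $n\ge n_0$,*

$$\widehat\Delta_n\ge(1-\eta)\,\mathbb E[\Delta_n(\widehat q)]-(C_\eta+E)\frac{\log|\mathcal Q_n|}n.\tag{11}$$

*Here $\Delta_n(\cdot)$ is the deterministic functional in Equation (1). If the loads in $\mathcal Q_n$ converge uniformly to $\rho$ and $\log|\mathcal Q_n|=o(n^{1-1/m})$, then*

$$\widehat\Delta_n\ge(1-o(1))\frac\varepsilon t\mathcal A^\star.$$

*Asymptotic equality forces $\widehat q$ to approach the set of minimizers in $L^1$, in probability.*

In the setting of Corollary 1, a linear router that has never seen the task is therefore asymptotically as good as any such trained system (Appendix D).

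## 5 Interpreting Routing Methods

**Boundary alignment.** On the uniform sphere, let $\phi$ be the polar angle of the first two coordinates. For a positive integer $N$, route to two experts according to the sign of $\sin(N\phi)$. The loads are equal, and the boundary consists of $N$ great hyperspheres. Reflection in any of them exchanges the cells.

Consequently, the two experts' costs, averaged over the task and training sample, agree on the boundary at every training step. For these costs, all the routers meet the alignment condition of Anonymous (2026). Yet Equation (6) shows that their excess risk is asymptotically $N$ times that of a hemisphere. Alignment does not account for the cost of learning across a boundary.

**Expert biases and state geometry.** Equation (9) has the form of bias-based load balancing with linear scores (Wang et al., 2024). Under the assumptions of Corollary 1, this family contains an asymptotic optimum for every load target. For nonuniform states, Equation (5) charges less for boundaries in regions of low density. This is consistent with the account of routing through state geometry given by Wang et al. (2026).

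**Stochastic routing.** Theorem 1 implies $\Delta_n(q)\ge c\int(1-|q|^2)\,dh$. State-independent random routing therefore has excess risk bounded away from zero. A hard router of finite perimeter has excess risk $O(n^{-1/m})$.

**Additional active experts.** Sharing examples across boundaries moves the cost to higher-order ties.

**Proposition 1** (Overlapping training sets)**.** *Fix Lipschitz scores, ordered as $s_{(1)}\ge\dots\ge s_{(E)}$, and $k<E$. Let each example train its top $k$ experts, and let the highest-scoring expert predict. If $\mu\{s_{(1)}-s_{(k+1)}\le u\}\le Cu^k$ for all $u>0$, the excess risk is $O(\varepsilon^k)$.*

The hypothesis holds for the simplex router. Training a second expert on each example thus reduces its excess from order $\varepsilon$ to $O(\varepsilon^2)$, at twice the total training load.

## 6 Conclusion

When experts learn from the examples they receive, the cost of top-1 routing is the information cut by its boundaries. In the model studied here, this cost converges to a weighted area, and minimizing it on the sphere yields the standard linear router. The results concern fixed dimension, stationary Gaussian-process logits, risk averaged over training, and experts that share no labels. High-dimensional limits and shared trainable layers remain open.

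# Appendix

Appendix A localizes the excess loss, and Appendix B compares it with switching frequency. Appendix C proves the area law. Appendix D derives the statements about optimal routers.

Constants may depend on $\mathcal M,f,\kappa,V,t$ and their subscripts. In Lemmas 2–4 they are uniform for bounded $t$. Distances are Euclidean unless stated otherwise. On $\mathcal M$, Euclidean and geodesic distances are comparable, and their ratio tends uniformly to one at short range. The expected number of sample states within $u\varepsilon$ of a given point is at most $Cu^m$.

## A Cut Identity and Screening Proofs

### A.1 Excess loss as a sum over separated pairs

Fix finitely many states and routes, write $F_j=F(H_j)$, and let $K$ be the covariance matrix of each logit coordinate. Call a pair $j<l$ *cut* if $a_j\ne a_l$. For $s\in[0,1]$, obtain $K^s$ by multiplying all entries between different experts by $s$. This is a convex combination of $K$ and its block-diagonal part, so it is positive semidefinite. Write $P_s,\mathbb E_s$ for the corresponding model.

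**Lemma 1** (Cut identity)**.** *With $g_j=e_{y_j}-\operatorname{softmax}F_j$, every label vector $y$ satisfies*

$$X(y)=\sum_{\rm cut}K_{jl}G_{jl}(y),\qquad G_{jl}(y)=\int_0^1\mathbb E_s[\langle g_j,g_l\rangle\mid Y=y]\,ds.\tag{12}$$

*Moreover, $|G_{jl}|\le2$, and $G_{jl}(y)$ is continuous in $K$.*

*Proof.* Let $p_y(F)=\prod_j(\operatorname{softmax}F_j)_{y_j}$, so that $P_s(y)=\mathbb E_sp_y(F)>0$. For $j\ne l$, we have $\nabla_j\cdot\nabla_lp_y=\langle g_j,g_l\rangle p_y$. Gaussian interpolation, which is valid also for singular covariances, gives

$$\frac d{ds}P_s(y)=\sum_{\rm cut}K_{jl}\,\mathbb E_s[\langle g_j,g_l\rangle p_y(F)].$$

Divide by $P_s(y)$ and integrate, using $X=\log(P_1/P_0)$. The bound follows from $|g_j|\le\sqrt2$. Continuity follows from weak continuity of Gaussian laws in their covariance. □

### A.2 Distant labels have little influence

The next argument adapts the conjugation by weights of Combes & Thomas (1973) to a log-concave posterior; compare Helffer & Sjöstrand (1994). Its conclusion is uniform over labels and over all the matrices $K^s$.

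**Lemma 2** (Screening)**.** *Fix $p,R\ge1$ and $h\in\mathcal M$. Take at most two deterministic states within $R\varepsilon$ of $h$, indexed by $J_0$, and at most $n$ independent states with densities bounded by $2\max f$. There is a function $Z_R\in[0,2]$ of the states, with $\mathbb EZ_R\le C_pR^{-p}$, having the following property.*

*Let $K$ be any positive semidefinite matrix with $|K_{jl}|\le|\kappa(|H_j-H_l|/\varepsilon)|$. Let $I'\subset I$ be index sets such that no state in $I\setminus I'$ is within $R^2\varepsilon$ of $h$. For all labels and every 1-Lipschitz $\varphi$ with $|\varphi|\le1$,*

$$\big|\mathbb E[\varphi(F_{J_0})\mid Y_I]-\mathbb E[\varphi(F_{J_0})\mid Y_{I'}]\big|\le Z_R.\tag{13}$$

*In particular, for $j\in J_0\setminus I$,*

$$\operatorname{Ent}(Y_j\mid Y_{I'})-\operatorname{Ent}(Y_j\mid Y_I)\le C\sqrt{Z_R}.\tag{14}$$

*Proof.* Constants in this proof may depend on $b=m+p$. Put

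$$r_j=\frac{|H_j-h|}\varepsilon,\quad u_{jl}=\frac{|H_j-H_l|}\varepsilon,\quad\omega_j=(1+r_j/R)^{-b},\quad N_j=\sum_l(1+u_{jl})^{-m-1}.$$

Let $\Omega=\operatorname{diag}(\omega_j)$ and $B=\Omega K\Omega^{-1}-K$. Since $|r_j-r_l|\le u_{jl}$,

$$\left|\frac{\omega_j}{\omega_l}-1\right|\le\frac{b(1+u_{jl})^b}{R+r_j}\le\frac{b(1+u_{jl})^{b+1}}{R+r_l}.$$

Bounding the row and column sums of $B$ and using the decay of $\kappa$ gives

$$\|B\|\le U:=C\max_j\frac{N_j}{R+r_j}.$$

Given $H_j$, the variable $N_j$ is a sum of independent $[0,1]$ variables with bounded total mean. Each of its moments is therefore bounded uniformly. Define $\Theta=\sum_{r_j>R^2}\omega_j^2N_j$. Summing over dyadic shells yields

$$\Pr(U>1/2)\le C\,\mathbb E\sum_j\frac{N_j^b}{(R+r_j)^b}\le CR^{m-b},\qquad\mathbb E\Theta\le CR^{2m-2b}.\tag{15}$$

Suppose $U\le1/2$, and fix the labels. Write $F=K^{1/2}\xi$, where $\xi$ is standard Gaussian and matrices act on the state index. Let $g^I(F)$ equal $g_j$ for $j\in I$ and zero elsewhere. The posterior of $\xi$ given $Y_I$ is strongly log-concave. It is the limiting law of the Langevin diffusion

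$$d\xi=\big(-\xi+K^{1/2}g^I(F)\big)d\tau+\sqrt2\,dW.$$

Run the diffusion for $I'$ with the same initial value and Brownian motion, and denote its logits by $F'$. Define

$$\dot\alpha=-\alpha+g^I(F)-g^{I'}(F'),\qquad\alpha(0)=0.$$

Then $\xi-\xi'=K^{1/2}\alpha$, so $F-F'=K\alpha$. The softmax Jacobian lies between zero and the identity. Hence

$$g^I(F)-g^{I'}(F')=-DK\alpha+\beta,$$

where $D$ is symmetric and block diagonal, $0\preceq D\preceq\mathrm{Id}$, and $\beta$ is supported on $I\setminus I'$ with $|\beta_j|\le\sqrt2$. The vector $v=\Omega\alpha$ satisfies

$$\dot v=-v-D(K+B)v+\Omega\beta.$$

Set $x=(\mathrm{Id}+K)v$ and $\Lambda=\langle v,x\rangle\ge|v|^2$. Because $(K+B)v=x-(\mathrm{Id}-B)v$, completing the square gives

$$-\langle x,D(K+B)v\rangle\le\tfrac14|(\mathrm{Id}-B)v|^2\le\tfrac9{16}\Lambda.$$

Also, $\langle\Omega\beta,(\mathrm{Id}+K)\Omega\beta\rangle\le C\Theta$. Cauchy–Schwarz therefore gives

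$$\tfrac12\dot\Lambda\le-\tfrac7{16}\Lambda+C\sqrt{\Lambda\Theta}.$$

Since $\Lambda(0)=0$, we have $\Lambda\le C\Theta$ at all times. For $j\in J_0$, we have $\omega_j\ge2^{-b}$ and

$$\omega_j|F_j-F'_j|=|((K+B)v)_j|\le\sqrt{K_{jj}\langle v,Kv\rangle}+\tfrac12|v|\le C\sqrt\Theta.$$

Letting $\tau\to\infty$ proves Equation (13) with $Z_R=\min(2,C\sqrt\Theta)$ on $\{U\le1/2\}$ and $Z_R=2$ otherwise. Equation (15) bounds its mean.

Finally, apply Equation (13) to the coordinates of $\operatorname{softmax}F_j$. Entropy on a finite alphabet is Hölder continuous with exponent $1/2$, which gives Equation (14). □

## B Switching Law Proofs

From now on, $K_{jl}=\kappa(|H_j-H_l|/\varepsilon)$.

**Lemma 3** (Counting cut pairs)**.** *The function $\operatorname{Sw}_q$ is even and subadditive, and*

$$\operatorname{Sw}_q(r)\le(1+|r|/\varepsilon)S_\varepsilon(q).\tag{16}$$

*For every $D\ge0$,*

$$\mathbb E\sum_{{\rm cut},\ |H_j-H_l|\ge D\varepsilon}|K_{jl}|\le\frac{CnS_\varepsilon(q)}{1+D},\qquad\mathbb E\#\{\text{cut pairs within }D\varepsilon\}\le C_DnS_\varepsilon(q).\tag{17}$$

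*Proof.* Drawing three independent routes shows that $d_q$ satisfies the triangle inequality. The geodesic flow preserves Liouville measure, so this inequality integrates to subadditivity. Reversing $v$ gives evenness, and subdividing $r$ gives Equation (16).

Use geodesic polar coordinates up to the cut locus. The exponential map has bounded Jacobian there, and the two distances are comparable. The first expectation in Equation (17) is consequently at most

$$Cn^2\varepsilon^m\int_D^\infty(1+u)^{-m-2}\operatorname{Sw}_q(u\varepsilon)u^{m-1}\,du.$$

Apply Equation (16) and $n\varepsilon^m=t$. The second estimate follows in the same way by integrating over $u\le CD$. □

*Proof of Theorem 1.* Equations (2), (12), and (17) give the upper bound.

Two labels at the same state are dependent, because their common softmax vector is not constant. By continuity, there are $r_0\in(0,1)$ and $c_0>0$ such that labels within distance $r_0\varepsilon$ have mutual information at least $2c_0$.

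Let $O_j=\{l<j:a_l=a_j\}$. Given states and routes, the excess at step $j$ is

$$\delta_j=\operatorname{Ent}(Y_j\mid Y_{O_j})-\operatorname{Ent}(Y_j\mid Y_{<j})\ge0.$$

For $l<j$, consider the event that $|H_j-H_l|\le r_0\varepsilon$, that $a_j\ne a_l$, and that none of the other $n-2$ states is within $R^2\varepsilon$ of $H_j$. These events are disjoint in $l$. On each of them, Lemma 2 with $I=O_j$ and $I'=\varnothing$ gives

$$\delta_j\ge\operatorname{Ent}(Y_j\mid Y_{O_j})-\operatorname{Ent}(Y_j\mid Y_l)\ge2c_0-C\sqrt{Z_R}.$$

Conditional on the pair and this event, the other states are independent, with densities at most $2\max f$ for large $n$. Fix $R$ so that the conditional mean of $C\sqrt{Z_R}$ is at most $c_0$. Given the pair, the probability that all other states avoid the ball is bounded below. For $j>n/2$, it follows that

$$\mathbb E\delta_j\ge cn\iint_{|h-h'|\le r_0\varepsilon}d_q(h,h')\,d\mu\,d\mu\ge c\,\overline S,$$

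where $\overline S$ is the average of $\operatorname{Sw}_q$ on $[r_0\varepsilon/2,r_0\varepsilon]$.

For $0\le s\le r_0\varepsilon/4$, average the inequality $\operatorname{Sw}_q(s)\le\operatorname{Sw}_q(r)+\operatorname{Sw}_q(r+s)$ over $r\in[r_0\varepsilon/2,3r_0\varepsilon/4]$. This gives $\operatorname{Sw}_q(s)\le4\overline S$. Subadditivity then gives $S_\varepsilon(q)\le4\lceil4/r_0\rceil\overline S$. Summing over $j>n/2$ completes the proof. □

## C Area Law Proofs

### C.1 Reduction to Euclidean windows

For $g:B_R\to[0,1]$, let $\mathcal S_\lambda(g)$ be the expected label entropy of a Poisson process with intensity $\lambda g$. Define

$$\psi_\lambda(g)=\mathcal S_\lambda(g)-\frac{\mathcal S_\lambda(1)}{|B_R|}\int_{B_R}g.$$

Adding a point changes entropy by at most $\log V$. Hence $\psi_\lambda$ is Lipschitz in $L^1$ and continuous in $\lambda$. It is invariant under orthogonal maps, and $\psi_\lambda(0)=\psi_\lambda(1)=0$.

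Identify $T_h\mathcal M$ isometrically with $\mathbb R^m$, and write $q_{i,h}(z)=q_i(\exp_h(\varepsilon z))$. Set

$$\mathcal E_{n,R}(q)=\frac1{\varepsilon|B_R|}\int_{\mathcal M}\sum_i\psi_{tf(h)}(q_{i,h})\,dh.$$

**Lemma 4** (Uniform window approximation)**.** *For each fixed $R\ge16$,*

$$\left|\frac t\varepsilon\Delta_n(q)-\mathcal E_{n,R}(q)\right|\le\big(CR^{-1/4}+o(1)\big)\frac{S_\varepsilon(q)}\varepsilon,\tag{18}$$

*where $o(1)$ is uniform in $q$ as $n\to\infty$.*

*Proof.* Let $X(h)$ be the quantity $X$ computed from the examples in the geodesic ball $B(h,R\varepsilon)$. Put

$$\overline X=\frac1{\varepsilon^m|B_R|}\int X(h)\,dh.$$

Lemma 1 gives $\overline X=\sum_{\rm cut}K_{jl}\overline G_{jl}$. Here $\overline G_{jl}$ is the integral of the window's coefficient over the centers $h$ whose windows contain both states, divided by $\varepsilon^m|B_R|$. These centers have normalized volume at most $1+o(1)$.

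Take $D=R^{1/4}$ and a pair within $D\varepsilon$. For large $n$, a window centered within geodesic distance $(R-2D^2)\varepsilon$ of $H_j$ contains every state within $D^2\varepsilon$ of $H_j$. Such centers have normalized volume at least $1-CR^{-1/2}-o(1)$. For each of them, Lemma 2, applied to every $K^s$ and to $\langle g_j,g_l\rangle$, bounds the change in $G_{jl}$ by $CZ_D$. Thus

$$\mathbb E\big[|G_{jl}-\overline G_{jl}|\mid H_j,H_l,a_j,a_l\big]\le CR^{-1/4}+o(1).$$

For more distant pairs, both coefficients are bounded. Equation (17) now gives

$$|\mathbb EX-\mathbb E\overline X|\le\big(CR^{-1/4}+o(1)\big)nS_\varepsilon(q).\tag{19}$$

It remains to flatten each window. In the coordinates $z=\exp_h^{-1}(\cdot)/\varepsilon$, the sample intensity converges uniformly to $tf(h)$, and the covariance converges uniformly to $\kappa(|z-z'|)$. After fixing two sample points, the remaining points in the window approach the corresponding Poisson process in total variation. Attaching routes with the same probabilities $q_{i,h}$ cannot increase this distance.

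For each bounded number of points, the label average of $K_{jl}G_{jl}$ is uniformly continuous in $K$, uniformly over the finitely many route partitions. It is bounded for every number of points. Its conditional expectation given the two positions and routes therefore differs from the Poisson value by $o(1)$, uniformly in those data, $h$, and $q$.

The Poisson expectation of $X$ is $\sum_i\psi_{tf(h)}(q_{i,h})$. Apply Equation (12) to both models, using the Mecke formula for the Poisson sum over pairs. We obtain

$$\Big|\mathbb EX(h)-\sum_i\psi_{tf(h)}(q_{i,h})\Big|\le o(1)\iint_{B_R^2}d_q(\exp_h\varepsilon z,\exp_h\varepsilon z')\,dz\,dz'.$$

By the triangle inequality through $h$ and Equation (16), the right side integrates over $h$ to $o(1)S_\varepsilon(q)$. Combine this with Equation (19), noting that $(t/\varepsilon)\Delta_n=\varepsilon^{m-1}\mathbb EX$. □

### C.2 A lower bound that is exact for half-spaces

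**Lemma 5** (Entropy calibration)**.** *For each unit vector $\nu$ there is a function $w_{\lambda,\nu}$ on $\overline B_R$, jointly continuous in $(\lambda,\nu,z)$, such that for all $g:B_R\to[0,1]$,*

$$\psi_\lambda(g)\ge\int gw_{\lambda,\nu},\qquad\int w_{\lambda,\nu}=0,\qquad\int zw_{\lambda,\nu}(z)\,dz=-\tfrac12|B_R|\sigma_R(\lambda)\nu.\tag{20}$$

*Moreover,*

$$\int_{-R}^R\psi_\lambda(\mathbf1\{\langle z,\nu\rangle<s\})\,ds=\tfrac12|B_R|\sigma_R(\lambda).\tag{21}$$

*Proof.* Order the points of a Poisson process $\Pi$ of intensity $\lambda$ by $\langle z,\nu\rangle$. Define

$$u(z)=\lambda\,\mathbb E\operatorname{Ent}\big(Y_z\mid Y_{z'}:z'\in\Pi,\ \langle z',\nu\rangle<\langle z,\nu\rangle\big).$$

Ties have probability zero, so dominated convergence gives joint continuity.

Retain each point $z$ independently with probability $g(z)$. In the chain rule for the retained labels, conditioning on all earlier labels can only decrease each term. The Mecke formula therefore gives $\mathcal S_\lambda(g)\ge\int gu$. Equality holds for $g=\mathbf1\{\langle z,\nu\rangle<s\}$, including $g=1$. Thus $w_{\lambda,\nu}=u-\mathcal S_\lambda(1)/|B_R|$ has the first two properties.

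The values of $\psi_\lambda$ on the two sides of a hyperplane at height $s$ sum to $I_{\lambda,R}(s)$. Integrating and using reflection symmetry proves Equation (21). By the equality case, its left side also equals

$$\int(R-\langle z,\nu\rangle)w_{\lambda,\nu}(z)\,dz=-\int\langle z,\nu\rangle w_{\lambda,\nu}(z)\,dz.$$

The other components of the first moment vanish by invariance under orthogonal maps fixing $\nu$. □

### C.3 Compactness and passage to the limit

**Lemma 6** (Limits of policies)**.** *If $S_\varepsilon(q_n)=O(\varepsilon)$, the policies are precompact in $L^1$. Every subsequential limit is a hard router with cells $A_i$ of finite perimeter. Along that subsequence, every continuous $\varphi$ on $\{(h,z)\in T\mathcal M:|z|\le R\}$ satisfies*

$$\iint\frac{q_{n,i}(\exp_h\varepsilon z)-q_{n,i}(h)}\varepsilon\,\varphi(h,z)\,dz\,dh\longrightarrow\int\Big\langle\int z\varphi(h,z)\,dz,\ D\mathbf1_{A_i}(dh)\Big\rangle.\tag{22}$$

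*Proof.* Let $T_sq(h)$ average $q(\exp_hz)$ over $|z|\le s$. For fixed small $s$, this operator has a bounded kernel and is compact on $L^2$. Since $\|q(h)-q(h')\|_1\le2d_q(h,h')$, Equation (16) gives

$$\|q_n-T_sq_n\|_{L^1}\le C(\varepsilon+s).$$

This proves precompactness. Every limit is deterministic because $\int(1-|q_n|^2)=\operatorname{Sw}_{q_n}(0)\to0$.

By Equation (16), the left side of Equation (22) is at most $C_R\|\varphi\|_\infty$ in absolute value. Suppose first that $\varphi$ is smooth. The geodesic flow $\Phi$ preserves the ball bundle and its Liouville measure, so that left side equals

$$\iint q_{n,i}(h)\frac{\varphi\circ\Phi_{-\varepsilon}-\varphi}\varepsilon\,dz\,dh\longrightarrow-\iint\mathbf1_{A_i}\,\mathcal X\varphi\,dz\,dh,$$

where $\mathcal X$ generates the flow. The same calculation with a fixed smooth function in place of $q_{n,i}$ shows that $\int\mathcal X\varphi\,dz=\operatorname{div}\int z\varphi\,dz$.

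Taking $\varphi=\langle z,\zeta(h)\rangle$ gives $|\int_{A_i}\operatorname{div}\zeta|\le C\|\zeta\|_\infty$ for all smooth vector fields $\zeta$. Hence $A_i$ has finite perimeter. Integration by parts proves Equation (22) for smooth $\varphi$, and uniform approximation extends it to continuous $\varphi$. □

*Proof of Theorem 2.* Let $\mathcal A_R$ denote Equation (5) with $\sigma_R$ in place of $\sigma$. The function $\sigma_R$ is continuous and nonnegative.

**Fixed routers.** Let $A$ have finite perimeter, with perimeter measure $\pi_A=|D\mathbf1_A|$. Put $\Psi(h)=\psi_{tf(h)}(\mathbf1_A(\exp_h\varepsilon\,\cdot))$. The $L^1$ Lipschitz bound, the identities $\psi_\lambda(0)=\psi_\lambda(1)=0$, and the relative isoperimetric inequality in $B_R$ give

$$|\Psi(h)|\le C_R\,\varepsilon^{1-m}\pi_A(B(h,R\varepsilon)).$$

With $0/0=0$, Fubini's theorem yields

$$\frac1\varepsilon\int\Psi(h)\,dh=\int\pi_A(dy)\int_{B(y,R\varepsilon)}\frac{\Psi(h)}{\varepsilon^{1-m}\pi_A(B(h,R\varepsilon))}\frac{dh}{\varepsilon^m}.$$

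The quotient is uniformly bounded. At $\pi_A$-almost every $y$, De Giorgi's theorem states that the rescaled set converges locally in $L^1$ to a half-space, and that its perimeter measure converges to area on the bounding hyperplane (Ambrosio et al., 2000, Section 3.5, applied in charts).

Let $\nu$ be the outer normal, $h=\exp_y(\varepsilon z)$, and $s=-\langle z,\nu\rangle$. The quotient converges to $\psi_{tf(y)}(\mathbf1\{\langle\cdot,\nu\rangle<s\})$ divided by the area of the section of $B_R$ at height $s$. Integrating over $z\in B_R$ cancels this area. Equation (21) and dominated convergence, summed over the cells, give

$$\mathcal E_{n,R}(a)\longrightarrow\mathcal A_R(a).\tag{23}$$

We also have $S_\varepsilon(a)=O(\varepsilon)$. Indeed, integration along the geodesic flow bounds $\int\mathbb E_v|u(\exp_hrv)-u(h)|\,dh$ by $r\int|\nabla u|$ for smooth $u$, and approximation extends this bound to $\mathbf1_{A_i}$.

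**Existence of the tension.** Apply Equations (18) and (23) to the two hemispheres of $\mathbb S^m$, with uniform density and $t=\lambda|\mathbb S^m|$. This model is admissible because $m+1\le d$. Comparing two radii gives

$$|\sigma_R(\lambda)-\sigma_{R'}(\lambda)|\le C\big(R^{-1/4}+R'^{-1/4}\big),$$

uniformly for bounded $\lambda$. Thus $\sigma$ exists and is continuous. Hemispheres have $S_\varepsilon\ge c\varepsilon$, so Theorem 1 gives $\sigma>0$.

Adding observations on either side cannot decrease mutual information, so $\sigma$ is nondecreasing. Lemma 1 and the Mecke formula give

$$|B_R|\sigma_R(\lambda)\le C\lambda^2\iint_{B_R^2}|\kappa(|z-z'|)|\,|z_1-z'_1|\,dz\,dz'\le C\lambda^2|B_R|.$$

Returning to $\mathcal M$, let $n\to\infty$ and then $R\to\infty$ in Equations (18) and (23). This proves Equation (6).

**Arbitrary policies.** If $\Delta_n(q_n)=O(\varepsilon)$, Theorem 1 and Lemma 6 give the asserted compactness. Suppose $q_n\to a$.

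Fix a cell $A_i$ and a continuous tangent field $\zeta$ with $|\zeta|\le1$. Let $\overline w_\lambda$ be the average of $w_{\lambda,\nu}$ over unit vectors. Define

$$\varphi(h,z)=|\zeta(h)|\,w_{tf(h),\,\zeta(h)/|\zeta(h)|}(z)+(1-|\zeta(h)|)\,\overline w_{tf(h)}(z),$$

where the first term is zero if $\zeta(h)=0$. This function is continuous, and for each $h$ it is an average of the calibrations in Lemma 5. Its integral in $z$ is zero, and its first moment is $-\tfrac12|B_R|\sigma_R(tf)\zeta$. Equations (20) and (22) imply

$$\liminf\frac1{\varepsilon|B_R|}\int\psi_{tf(h)}\big((q_n)_{i,h}\big)\,dh\ge-\frac12\int\sigma_R(tf)\,\langle\zeta,D\mathbf1_{A_i}\rangle.$$

Take the supremum over $\zeta$ and sum over $i$. This gives $\liminf\mathcal E_{n,R}(q_n)\ge\mathcal A_R(a)$. Since $S_\varepsilon(q_n)/\varepsilon$ is bounded, Lemma 4 followed by $R\to\infty$ proves Equation (7). □

## D Optimal and Trained Router Proofs

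### D.1 Least-area partitions

*Proof of Theorem 3.* A feasible router of finite perimeter exists. To construct one, divide $\mathcal M$ into finitely many sets of finite perimeter, each lying in a chart, and slice each by coordinate hyperplanes in the proportions $\rho$.

Choose feasible $q_n$ within $o(\varepsilon)$ of the optimal risk. Equation (6) gives $\limsup(t/\varepsilon)\Delta_n(q_n)\le\mathcal A^\star$. By Equation (7), a subsequential limit attains $\mathcal A^\star$. This value is positive because $\sigma(tf)$ is bounded below, $\mathcal M$ is connected, and at least two cells have positive measure.

Now let $\rho(q_n)\to\rho$. Any subsequence with $\Delta_n(q_n)=O(\varepsilon)$ has a further subsequence converging to a router of load $\rho$. Equation (7) proves Equation (8). If equality holds asymptotically, every such limit is a minimizer. Equation (6) shows that each minimizer attains the bound. □

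*Proof of Corollary 1.* The weight in Equation (5) is constant. We use two results, both understood up to null sets.

- For $E\le d$, every least-perimeter partition of $\mathbb S^{d-1}$ into $E$ prescribed positive volumes is given by the minimizing index of $E$ affine functions (Milman & Neeman, 2025, Definition 1.4 and Theorem 1.9).
- For $E\le d+1$, the partitions of $\mathbb R^d$ into equal Gaussian measures with least Gaussian perimeter are exactly the Voronoi partitions of centered regular simplices (Milman & Neeman, 2022, Theorems 1.1–1.2 and Lemma 2.1).

The first gives Equation (9). The second transfers to the sphere, as those authors observe, because the Gaussian measure and perimeter of a centered cone are fixed multiples of their spherical counterparts. Subtracting the mean from $E$ orthonormal vectors gives a centered regular simplex and leaves the maximizing index unchanged.

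For the constant, let $u(z)=\max_{i\le E}z_i$ on $\mathbb R^E$. Its distributional Laplacian is $\sqrt2$ times area on the interfaces. Gaussian integration by parts shows that their total Gaussian area is

$$\frac{\mathbb E\langle Z,\nabla u(Z)\rangle}{\sqrt2}=\frac{\mathbb E\max_iZ_i}{\sqrt2}.$$

This value is unchanged by adding or removing coordinates on which the partition does not depend. A central hyperplane has Gaussian area $1/\sqrt{2\pi}$ and meets the sphere in area $|\mathbb S^{d-2}|$. Taking the ratio proves Equation (10). □

### D.2 Routers selected using the task

We localize the loss, prove concentration in the task, and bound the gain from selection. The selection step is the usual exponential-moment argument; compare Russo & Zou (2016).

*Proof of Theorem 4.* Realize $F$ in $L^2(\mu;\mathbb R^V)$ through its Mercer expansion. Generate the routes for all $q\in\mathcal Q_n$ from common independent uniform variables. Write $X_q$ for the quantity $X$ in Equation (2), and $S_q=S_\varepsilon(q)$.

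Define $X_q^R$ by keeping only the pairs within $R\varepsilon$ in Equation (12), and computing each $G_{jl}$ from the examples within $R^2\varepsilon$ of $H_j$. The error bound in Lemma 2 does not depend on the labels. Since states and routes for a fixed $q$ are independent of $F$, Equation (17) gives

$$\mathbb E\big[|X_q-X_q^R|\mid F\big]\le CR^{-1}nS_q.\tag{24}$$

Put $\Phi_q(F)=\mathbb E[X_q^R\mid F]$. Changing one label $Y_o$ changes $X_q^R$ by at most

$$b_o=4\kappa(0)\,\#\{\text{cut pairs with both states within }2R^2\varepsilon\text{ of }H_o\}.$$

Let $\beta(h)=\mathbb E[b_o\mid H_o=h]$, which does not depend on $o$. Moment bounds for the local sample count give $\beta\le C_R$. Given a cut pair, the expected number of indices $o$ that count it is at most $C_R$. Equation (17) therefore gives $\int\beta\,d\mu\le C_RS_q$.

Labels under two tasks $F,F'$ can be coupled to differ at $o$ with conditional probability at most $C|F(H_o)-F'(H_o)|$. Hence

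$$|\Phi_q(F)-\Phi_q(F')|\le Cn\int\beta|F-F'|\,d\mu\le C_Rn\sqrt{S_q}\,\|F-F'\|_{L^2(\mu)}.$$

The covariance operator of $F$ has norm at most $\sup_h\int|\kappa(|h-h'|/\varepsilon)|\,d\mu(h')\le C/n$.

An $L$-Lipschitz function of a standard Gaussian vector has centered moment generating function at most $e^{s^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Applying this to finite Mercer sums and passing to the limit gives

$$\mathbb E\exp\big\{s(\overline\Phi_q-\Phi_q(F))-C_Rs^2nS_q\big\}\le1,\qquad\overline\Phi_q=\mathbb E\Phi_q(F).$$

Sum over $q\in\mathcal Q_n$, retain the term $q=\widehat q$, and apply Jensen's inequality. For $s>0$,

$$\mathbb E\Phi_{\widehat q}(F)\ge\mathbb E\overline\Phi_{\widehat q}-C_Rsn\,\mathbb ES_{\widehat q}-s^{-1}\log|\mathcal Q_n|.$$

Equation (24) and the conditional independence of $\widehat q$ now give

$$\mathbb EX_{\widehat q}\ge n\,\mathbb E\Delta_n(\widehat q)-(CR^{-1}+C_Rs)\,n\,\mathbb ES_{\widehat q}-s^{-1}\log|\mathcal Q_n|.$$

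By Theorem 1, choosing $R$ large and then $s$ small bounds the middle term in magnitude by $\eta n\,\mathbb E\Delta_n(\widehat q)$.

It remains to allow arbitrary experts. For fixed $q$, states, and routes, the product of expert $i$'s sequential predictions is a probability distribution $Q_{i,q}$ on its labels. The ratio $L_{i,q}=Q_{i,q}(Y_{J_i})/P(Y_{J_i})$ therefore has mean one, and

$$\mathbb E\log L_{i,\widehat q}\le\log\sum_q\mathbb EL_{i,q}=\log|\mathcal Q_n|.$$

Since $n\widehat\Delta_n=\mathbb EX_{\widehat q}-\sum_i\mathbb E\log L_{i,\widehat q}$, Equation (11) follows.

Under the remaining assumptions, its last term is $o(\varepsilon)$. Put $r_n=\varepsilon\mathcal A^\star/t$. Theorem 3 gives $\min_{\mathcal Q_n}\Delta_n\ge(1-o(1))r_n$, and letting $\eta\downarrow0$ proves the lower bound.

If $\widehat\Delta_n/r_n\to1$, then $\mathbb E\Delta_n(\widehat q)/r_n\to1$. Together with the uniform lower bound, this gives $\Delta_n(\widehat q)/r_n\to1$ in probability. By the compactness argument for Theorem 3, policies in $\mathcal Q_n$ at distance at least $\delta>0$ from the minimizers have this ratio at least $1+c_\delta$ for large $n$, with $c_\delta>0$. Their probability of selection therefore tends to zero. □

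### D.3 Overlapping training sets

*Proof of Proposition 1.* Let $L$ bound the Lipschitz constants of the scores, and put $\gamma=s_{(1)}-s_{(k+1)}$. Suppose $\gamma(h)>0$. At every state within $\gamma(h)/(3L)$ of $h$, the leading expert at $h$ still outranks the $E-k$ experts ranked lowest at $h$. It has therefore received every earlier example in this neighborhood.

If $\gamma(h)\ge3L\varepsilon$, apply Equation (14) with $R^2=\gamma(h)/(3L\varepsilon)$ and $p=4(k+1)$. The expected excess at $h$ is at most $C(\varepsilon/\gamma(h))^{k+1}$, at every training step. It is always at most $\log V$. Summing over dyadic ranges of $\gamma$ bounds the excess risk by

$$C\sum_{i\ge0}(2^i\varepsilon)^k\,2^{-i(k+1)}=O(\varepsilon^k).$$

For the simplex router, $\gamma\le u$ forces one of finitely many collections of $k$ independent linear forms to be at most $u$ in absolute value. Each such event has spherical measure $O(u^k)$, which verifies the hypothesis. □
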